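# A short proof of the linear description of the capacitated network design cut–set polyhedron

Claude

*Autonomous unpublished manuscript*

**Abstract.** Atamtürk proved that the balance equation, the flow bounds and the cut–set inequalities describe the cut–set polyhedron of the directed single commodity – single facility network design problem. We give a short proof of this theorem in its full generality. An explicit formula lifts every point that satisfies these constraints to a system of two equations in nonnegative variables, and this system is totally unimodular by inspection.

**Key words.** network design – cut–set inequalities – convex hull – extended formulations

## 1. Introduction

In *capacitated network design* one buys capacity on the arcs of a network in whole batches, in order to carry given demands at least cost. Summing the flow conservation equations over one side of a cut gives a relaxation that involves only the arcs of that cut. The convex hull of its solutions is the *cut–set polyhedron*, a standard source of cutting planes for the design problem. This paper concerns the case of directed capacities, one commodity and one batch size, where a complete linear description is known.

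### Earlier work

Cut–set inequalities were developed, in increasing generality, by Magnanti and Mirchandani [8], Bienstock and Günlük [3], and Chopra et al. [4]. Atamtürk [1, Theorem 2] proved that the inequalities of [4], together with the original constraints, describe the directed single commodity – single facility polyhedron. His proof starts from an arbitrary objective function. It narrows down the cost coefficients in seven steps, several with subcases, until some inequality is seen to be tight at all extreme optimal solutions. The survey [2] refers to [1] for the theorem, and we know of no other proof. Raack et al. [9] show that the analogous statement fails for bidirected and undirected capacities.

The ingredients we use are known. Chopra et al. [4] give extended formulations of source–sink problems whose relaxations are stronger than the natural formulation with added valid inequalities. To our knowledge, the use of separate variables for full batches and remainders in this model goes back to their work. Conforti et al. [5] systematically construct totally unimodular extended formulations from the fractional parts that occur at extreme points. Wolsey and Yaman [10] pass from extreme points to extended formulations for related single node flow sets. The cut–set inequalities are known to be mixed–integer rounding inequalities [2], and the form (4) in which we write them is the usual form of Gomory's mixed–integer cut [6]. Choosing the tightest one arc by arc is the separation rule of [1].

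### Our contributions & outline

Our contribution is a new proof of Atamtürk's theorem. The key observation is that, in the form (4), the terms of the tightest cut–set inequality become the remainder variables of an extended formulation once they are scaled to sum to one. The lifting of a point can therefore be written down directly. The proof needs no objective function, no description of the extreme points of the cut–set polyhedron, and no elimination of variables. Its only case distinction is whether the batch size divides the supply.

Sect. 2 contains the proof, including the validity of the inequalities, and uses no result of [1]. The facet conditions and multifacility inequalities of [1] are separate results and are not treated here.

## 2. Single commodity – single facility problems

Let $A^+\neq\emptyset$ and $A^-$ be the finite sets of arcs that cross a cut in the forward and backward directions, and let $A=A^+\cup A^-$. A net amount $b>0$ must cross the cut, and capacity comes in batches of size $c>0$. The data need not be rational. We write $v(S)=\sum_{a\in S}v_a$. The flows $f_a$ and the numbers of batches $x_a$ must satisfy

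$$f(A^+)-f(A^-)=b, \tag{1}$$

$$0\le f_a\le cx_a,\qquad a\in A. \tag{2}$$

Let $X$ be the set of all $(x,f)\in\mathbb Z^A\times\mathbb R^A$ that satisfy (1) and (2). The cut–set polyhedron is $\mathcal F_{SS}=\operatorname{conv}X$.

Put $k=\lfloor b/c\rfloor$, $\eta=\lceil b/c\rceil$ and $r=b-kc$. Each pair of subsets $S^+\subseteq A^+$, $S^-\subseteq A^-$ gives a *cut–set inequality*

$$rx(S^+)+f(A^+\setminus S^+)+(c-r)x(S^-)-f(S^-)\ge r\eta. \tag{3}$$

Let $s_a=cx_a-f_a$ be the unused capacity of arc $a$, so that (2) says $f,s\ge0$. If $r>0$, then $c\eta-b=c-r$. In that case, multiply (3) by $c$, subtract $r$ times (1), and divide by $r(c-r)$. This shows that, given (1), inequality (3) is equivalent to

$$\frac{f(A^+\setminus S^+)+s(S^-)}{r}+\frac{s(S^+)+f(A^-\setminus S^-)}{c-r}\ \ge\ 1. \tag{4}$$

Validity follows from the standard rounding argument.

**Proposition 1.** *Every point of $\mathcal F_{SS}$ satisfies all inequalities* (3).

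*Proof.* It suffices to consider $(x,f)\in X$. If $r=0$, then (3) reads $f(A^+\setminus S^+)+s(S^-)\ge0$, which follows from (2). If $r>0$, let $\alpha,\beta\ge0$ be the first and second numerators in (4). By (1),

$$\alpha-\beta=b-c\big(x(S^+)-x(S^-)\big)\in r+c\mathbb Z .$$

Hence $\alpha\ge r$ or $\beta\ge c-r$, and (4) holds. □

For the converse we use one textbook fact [7]: *if $M$ is totally unimodular (all its minors are $0$ or $\pm1$) and $h$ is integral, then $\{w\ge0: Mw=h\}$ is the convex hull of its integer points.* Indeed, the vertices of this polyhedron are integral by Cramer's rule, and its recession cone is generated by integer vectors. We need the fact only for a matrix with two rows.

**Theorem 1** (Atamtürk [1, Theorem 2]). *$\mathcal F_{SS}$ is the set of all $(x,f)\in\mathbb R^A\times\mathbb R^A$ that satisfy* (1), (2) *and all inequalities* (3).

*Proof.* By Proposition 1, it remains to show that a point $(x,f)$ satisfying (1)–(3) lies in $\operatorname{conv}X$. Put $r_a=r$ for $a\in A^+$ and $r_a=c-r$ for $a\in A^-$.

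(i) *Distributing the remainder.* We first find $p\in\mathbb R^A_+$ such that

$$p(A)=\eta-k,\qquad r_ap_a\le f_a,\qquad (c-r_a)p_a\le s_a\qquad(a\in A). \tag{5}$$

If $r=0$, take $p=0$. If $r>0$, then $\eta-k=1$, and we set

$$\mu_a=\min\Big\{\frac{f_a}{r_a},\ \frac{s_a}{c-r_a}\Big\}\ge0 .$$

Arc $a$ contributes $s_a/(c-r_a)$ to the left side of (4) if $a\in S^+\cup S^-$, and $f_a/r_a$ otherwise. Choosing the smaller term for every arc gives $\mu(A)\ge1$. Thus $p=\mu/\mu(A)$ is at most $\mu$ and satisfies (5).

(ii) *Changing variables.* By (5) there are $y,z\in\mathbb R^A_+$ such that, for all $a\in A$,

$$f_a=r_ap_a+cy_a,\qquad s_a=(c-r_a)p_a+cz_a,\qquad x_a=p_a+y_a+z_a. \tag{6}$$

The first two equations define $y$ and $z$, and the third is their sum divided by $c$.

Now regard (6) as a linear map $L:(p,y,z)\mapsto(x,f)$. The image of any nonnegative triple with $p(A)=\eta-k$ satisfies (2). Since $rp(A)=r$, it also satisfies

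$$f(A^+)-f(A^-)=r+c\big(y(A^+)-y(A^-)-p(A^-)\big),$$

so it satisfies (1) exactly when $y(A^+)-y(A^-)-p(A^-)=k$. Define

$$R=\big\{(p,y,z)\ge0:\ \ p(A)=\eta-k,\ \ y(A^+)-y(A^-)-p(A^-)=k\big\}.$$

We have shown that the given point lies in $L(R)$, and that $L$ maps every integer point of $R$ into $X$.

(iii) *Integrality.* Every column of the two equations defining $R$ is one of

$$\binom{1}{0},\quad\binom{1}{-1},\quad\binom{0}{\pm1},\quad\binom{0}{0},$$

so all minors are $0$ or $\pm1$. The right–hand sides are integers. Hence $R$ is the convex hull of its integer points, and linearity of $L$ gives $(x,f)\in L(R)\subseteq\operatorname{conv}X$. □

**Corollary 1** ([1, Corollary 1]). *When $b/c$ is an integer, $\mathcal F_{SS}$ is the set of real solutions of* (1) *and* (2).

*Proof.* For $r=0$, (2) implies (3), as noted in the proof of Proposition 1. □

*Remark 1. Extended formulation.* The two proofs give $\mathcal F_{SS}\subseteq L(R)\subseteq\mathcal F_{SS}$. So $\mathcal F_{SS}$ is a linear image of a polyhedron with $3|A|$ nonnegative variables and two equations. At an integer point of $R$, the variables $y_a$, $p_a$ and $z_a$ count the full, partly filled and empty batches on arc $a$.

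### Separation

Fix the cut, let $r>0$, and let $(x,f)$ satisfy (1) and (2). By Theorem 1 and the form (4), this point belongs to $\mathcal F_{SS}$ if and only if $\mu(A)\ge1$. If $\mu(A)<1$, then placing the arcs with $s_a/(c-r_a)<f_a/r_a$ in $S^+\cup S^-$ gives a violated inequality. This condition simplifies to $r_ax_a<f_a$, which is the rule of [1]. If $\mu(A)\ge1$, then $p=\mu/\mu(A)$ and (6) give a point of $R$ that certifies membership. Either certificate takes $O(|A|)$ arithmetic operations.

*Example 1.* Let $A^+=\{1\}$, $A^-=\{2\}$, $c=3$ and $b=4$, so that $k=r=1$. For $x=(2,\tfrac12)$ and $f=(5,1)$ we get $s=(1,\tfrac12)$ and $p=\mu=(\tfrac12,\tfrac12)$. Then (6) gives $y=(\tfrac32,0)$ and $z=0$. This point of $R$ is the midpoint of the integer points

$$p=(1,0),\ y=(1,0),\ z=0\qquad\text{and}\qquad p=(0,1),\ y=(2,0),\ z=0.$$

Their images under $L$ are $x=(2,0)$, $f=(4,0)$ and $x=(2,1)$, $f=(6,2)$. Both lie in $X$, and their midpoint is the given point.
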